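\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\def\hang{\hangindent\parindent}
\def\rf{\par\noindent\hang}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\head}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\lab}[1]{\medskip\noindent\underline{#1}\ \ }

\begin{document}
\baselineskip=18pt

\begin{center}{\large\bf THE MINIMUM COVERAGE PROBABILITY OF CONFIDENCE INTERVALS
AFTER MODEL SELECTION: ITS LIMIT FOR BIC AND THE NP-HARDNESS OF RECOGNIZING BAD DESIGNS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Summary}

\noindent In linear regression, a confidence interval is often computed from a model chosen
using the same data, with no allowance for the choice. Kabaila and Giri sought to delineate the
design matrices for which this naive interval has poor coverage, and gave a computable sufficient
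condition. We determine how far such a delineation can go. For BIC we find the limiting minimum
coverage probability for arbitrary designs, allowing the number of candidate variables to grow.
It is an explicit function of the value of one convex program. We then prove that, unless
P $=$ NP, no complete delineation can be checked efficiently. For each of AIC, BIC, Mallows'
$C_P$, adjusted $R^2$ and $t$-tests, it is NP-hard to distinguish designs whose minimum coverage
probability is almost nominal from designs for which it is almost zero. This holds for designs
with bounded condition number and, for $t$-tests, for designs arbitrarily close to orthonormal.
The factor by which the interval must be widened to make it valid is NP-hard to approximate
within any constant.

\bigskip
\noindent{\sl Key words:} AIC; BIC; computational complexity; naive confidence interval;
size-corrected critical value; $t$-tests.

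\head{1. Introduction}

Many regression analyses have two stages. The data are used to discard some explanatory
variables, and a confidence interval is then obtained from the textbook formula for the model
that remains. The result is known as the naive $1-\alpha$ confidence interval. Its reliability
is measured by its minimum coverage probability, that is, the infimum of the coverage probability
over the unknown parameters.

This minimum can be calculated when the selection concerns one variable (Kabaila (1998)) or
consists of one $F$ test (Kabaila \& Farchione (2012)). When all subsets of many variables
compete, it has been studied by Monte Carlo search (Kabaila (2005), Giri \& Kabaila (2008), Leeb,
P\"otscher \& Ewald (2015)). A search may find bad parameter values, but it cannot show that there
are none. Kabaila (1995) and Leeb \& P\"otscher (2005) showed that consistent selection in large
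samples gives no protection. Berk et al.\ (2013) obtain valid intervals for a target that changes
with the selected model. In the present paper the target is fixed.

Kabaila \& Giri (2009) argued that examples should be replaced by a delineation of the designs
and procedures for which the naive interval fails. The setting is
\[
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
with $X$ a known $n\times p$ matrix of rank $p<n$, and with $\beta$ and $\sigma$ unknown. An
interval is wanted for $\theta=a^T\beta$. Each of the last $k=p-q$ coefficients may be set to
zero by the selection procedure. Write $\hat\Theta$ and $\hat\beta$ for the least squares
estimators in the full model, and $\rho_j$ for the correlation of $\hat\Theta$ with $\hat\beta_j$.
Extending a large sample result of Kabaila \& Leeb (2006), Kabaila \& Giri bounded the minimum
coverage probability from above by a computable function of $\max_{j>q}|\rho_j|$. Their bound
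covers AIC, BIC, Mallows' $C_P$, adjusted $R^2$ and $t$-tests, and it detects failure when some
$|\rho_j|$ is near 1. It leaves open which other designs fail, and whether a better computable
criterion could detect them all. We answer the first question for BIC and the second for all five
procedures.

In Section 2 we introduce an index $h$ of the design, defined by a convex program, and obtain
finite sample lower bounds on the minimum coverage probability. In Section 3 we show that, after
selection by BIC, the minimum coverage probability equals
\[
\Phi\big(z-h\sqrt{\ln n}\big)-\Phi\big(-z-h\sqrt{\ln n}\big)+o(1),
\]
where $\Phi$ is the $N(0,1)$ distribution function and $\Phi(z)=1-\alpha/2$. This holds when
$k=n^{o(1)}$ and $p\ln n=o(n)$, with no condition on the correlations or on the conditioning of $X$.

Section 4 contains the main results. For each of the five procedures and each small $\delta>0$,
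it is NP-hard to decide whether the minimum coverage probability is at least $1-\alpha-\delta$ or
at most $\delta$, given that one of these holds. So, unless P $=$ NP, every efficiently computed
bound is as misleading as possible on some design. The same obstacle faces the correction that
replaces the $t$ quantile by the smallest valid critical value, in the manner of Kabaila (1998)
and Andrews \& Guggenberger (2009).

Finding a best subset for a given response vector is known to be hard (Natarajan (1995), Foster,
Karloff \& Thaler (2015)). That is a different problem. Our input contains no response vector, and
the answer concerns every $\beta$ and an average over the noise. Indeed our strongest hardness
result is for $t$-tests, where the selection itself is trivial to carry out. We know of no earlier
hardness result for the coverage probability of the naive interval. The ideas that we borrow are
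credited where they are used.

\head{2. Two preliminary results}

Coverage probabilities depend on $(\beta,\sigma)$ only through $\beta/\sigma$, so we put
$\sigma=1$. Let $J=\{q+1,\dots,p\}$ and $m=n-p$. For $K\subset J$, let $\hat\Theta_K$ and $RSS_K$
be the least squares estimator of $\theta$ and the residual sum of squares when the coefficients
indexed by $K$ are set to zero. Let $v(K)$ be the variance of $\hat\Theta_K$, and put
\[
v=v(\emptyset),\qquad RSS=RSS_\emptyset,\qquad S_K^2=\frac{RSS_K}{m+|K|},\qquad W=S_\emptyset .
\]
The selected set $\tilde K$ is found by one of the following methods. Ties have probability zero.

\lab{Method 1} $\tilde K$ minimizes $n\ln RSS_K-d^2|K|$, with $d^2=2$ (AIC) or $d^2=\ln n$ (BIC).

\lab{Method 2} $\tilde K$ minimizes $RSS_K/W^2-d^2|K|$, with $d^2=2$ (Mallows' $C_P$).

\lab{Method 3} $\tilde K$ minimizes $S_K^2$ (adjusted $R^2$). For this method we put $d=1$.

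\lab{Method 4} $\tilde K$ is the set of $j\in J$ with
$|\hat\beta_j|\le t_0W\{\mathrm{var}(\hat\beta_j)\}^{1/2}$, where $t_0$ is the two-sided critical
value of the $t_m$ distribution at a fixed level ($t$-tests). We write $d$ for the limit of $t_0$
as $m\to\infty$.

\medskip
Let $t(m)$ be the $1-\alpha/2$ quantile of the $t_m$ distribution. For $c>0$, let $\MC(c)$ be the
minimum coverage probability of the interval with endpoints
\[
\hat\Theta_{\tilde K}\pm c\,t(m+|\tilde K|)\,S_{\tilde K}\sqrt{v(\tilde K)} .
\]
The naive interval has $c=1$, and we write $\MC=\MC(1)$.

For $j\in J$, let $x_j$ be the residual from regressing column $j$ of $X$ on the first $q$
columns. For $A\subset J$, let $P_A$ be the orthogonal projection onto the span of
$\{x_j:j\in A\}$, and let $\mathcal E$ be the range of $P_J$. Define
\[
g=X(X^TX)^{-1}a/\sqrt v,\qquad u=P_Jg,\qquad R=\|u\|,\qquad r_K=(P_J-P_{J\setminus K})Y .
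\]
Then $g$ is a unit vector and $R$ is the multiple correlation of $\hat\Theta$ with
$(\hat\beta_j)_{j\in J}$. We assume that $R<1$, which means that $\theta$ involves at least one
of $\beta_1,\dots,\beta_q$. Standard least squares identities give $RSS_K=RSS+\|r_K\|^2$ and
$1-R^2=v(J)/v\le v(K)/v\le1$. They also give
\[
G:=\frac{\hat\Theta-\theta}{\sqrt v}=g^T\varepsilon\sim N(0,1),\qquad
D_K:=\frac{\hat\Theta-\hat\Theta_K}{\sqrt v}=u^Tr_K .
\]
The interval covers $\theta$ if and only if
\begin{equation}\label{cover}
|G-D_{\tilde K}|\le c\,t(m+|\tilde K|)\,S_{\tilde K}\sqrt{v(\tilde K)/v}.
\end{equation}

Now define a compact, convex, symmetric set and an index of the design by
\[
\mathcal N=\{y\in\mathcal E:\ \|P_Ay\|^2\le|A|\ \text{ for all }A\subset J\},\qquad
h=\max_{y\in\mathcal N}u^Ty .
\]
Since $\mathcal N$ contains the unit ball of $\mathcal E$, we have $h\ge R\ge\max_{j\in J}|\rho_j|$.

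\stmt{Theorem 1} For Methods 1, 2 and 3 respectively, let $\lambda$ equal
$d^2RSS_{\tilde K}/n$, $2W^2$ and $S^2_{\tilde K}$. In each case the following hold.

\noindent(a) $\tilde K$ minimizes $\|r_K\|^2-\lambda|K|$ over $K\subset J$.

\noindent(b) $r_{\tilde K}\in\sqrt\lambda\,\mathcal N$, and so $|D_{\tilde K}|\le\sqrt\lambda\,h$.

\noindent(c) $m/n\le\lambda/(d^2W^2)\le\exp(d^2k/n)$. If $d^2p/n\to0$, then $\lambda/d^2\to1$ and
$S_{\tilde K}\to1$ in probability, uniformly in $X$ and $\beta$.

\medskip
Let $C$ be the correlation matrix of $(\hat\beta_j)_{j\in J}$. For Method 4 the counterpart of
$h$ is $h'=\max_K\|C_{KK}^{-1}\rho_K\|_1$, where $\rho_K=(\rho_j)_{j\in K}$.

\stmt{Theorem 2} Let $\bar h=d\exp\{d^2k/(2n)\}\,h$ for Methods 1--3 and $\bar h=t_0h'$ for
Method 4. For every design,
\[
\MC\ \ge\ P\left(|T|\le t(m+k)\sqrt{\frac{(1-R^2)\,m}{m+k}}-\bar h\right),\qquad T\sim t_m .
\]

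\noindent These theorems are proved in Appendix A.

\head{3. The minimum coverage probability after selection by BIC}

For BIC the index $h$ determines the minimum coverage probability. Define
$\Delta(b,z)=\Phi(z-b)-\Phi(-z-b)$, which decreases from $1-\alpha$ to 0 as $b$ increases from 0
to $\infty$.

\stmt{Theorem 3} Use BIC, and consider any sequence of designs with $n\to\infty$,
$p\ln n/n\to0$ and $k\le n^\zeta$, where $0<\zeta<1/2$ is fixed. Put $b_n=h\sqrt{\ln n}$. Then
\[
\Delta(b_n,z)-o(1)\ \le\ \MC\ \le\ \Delta\big((1-\sqrt{2\zeta})\,b_n,\,z\big)+o(1).
\]
Hence $\MC\to1-\alpha$ if and only if $b_n\to0$, and $\MC\to0$ if and only if $b_n\to\infty$.
If $\ln k/\ln n\to0$, then $\MC=\Delta(b_n,z)+o(1)$.

\medskip\noindent This theorem is proved in Appendix B.

The theorem replaces a noisy, nonconvex search over $\beta$ by one deterministic convex program.
The program has $2^k$ constraints, but a violated constraint can be found by one run of best
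subset selection. By convex duality, $h$ is an atomic norm in the sense of Chandrasekaran et al.\
(2012):
\[
h=\min\Big\{\sum_{A\subset J}\sqrt{|A|}\,\|u_A\|:\ u=\sum_{A\subset J}u_A,\ P_Au_A=u_A\Big\}.
\]
So the naive interval is protected when $u$ can be built cheaply from small groups of columns.

There are also simple bounds. Rescale the columns so that each $\hat\beta_j$, $j\in J$, has
variance 1. Then the $x_j$ have Gram matrix $C^{-1}$ and $u=\sum_j\rho_jx_j$. Let $c_-$ and $c_+$
be the extreme eigenvalues of $C$. Every $y\in\mathcal N$ has $|x_j^Ty|\le\|x_j\|\le c_-^{-1/2}$,
and the vector $y\in\mathcal E$ with $x_j^Ty=c_+^{-1/2}\,\mathrm{sign}(\rho_j)$ belongs to
$\mathcal N$. Therefore
\begin{equation}\label{ell1}
c_+^{-1/2}\sum_{j\in J}|\rho_j|\ \le\ h\ \le\ c_-^{-1/2}\sum_{j\in J}|\rho_j| .
\end{equation}

\head{4. No efficiently computed criterion can identify the bad designs}

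In this section a design is a triple $(X,a,q)$ with rational entries, written out in full. The
method, a rational $\alpha\in(0,1)$ and a rational $\delta\in(0,(1-\alpha)/2)$ are fixed. Call a
design {\it $\delta$-safe} if
\[
\MC\ge1-\alpha-\delta\qquad\text{and}\qquad \MC(1+\delta)\ge1-\alpha .
\]
We say that it is NP-hard to distinguish two classes of designs if some polynomial-time map sends
satisfiable Boolean formulas into one class and unsatisfiable formulas into the other.

\stmt{Theorem 4} Use Method 4. There is a $\zeta>0$ such that it is NP-hard to distinguish
$\delta$-safe designs from designs with $\MC(k^\zeta)\le\delta$. This remains true for designs
with $\theta=\beta_1$, $q=1$,
\[
\|X^TX-I_p\|\le\delta\qquad\text{and}\qquad\sum_{j\in J}|\rho_j|\le\delta ,
\]
where $\|\cdot\|$ is the operator norm.

\medskip\noindent This theorem is proved in Appendix C.

The bias in the proof travels along chains of weakly correlated estimators. A chain transmits bias
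only if every coefficient on it is set to zero, and the value of $\beta$ controls which chains are
open. We arrange that the worst choice solves a maximum cut problem. Quantities resembling $h'$
are known to be hard to approximate (Tun\c{c}el (1999)). Here, however, the matrix is almost the
identity, and the bias must survive the random outcomes of the tests.

\stmt{Theorem 5} Use Method 1 (AIC or BIC), Method 2 or Method 3. For every $c\ge1$ there is a
$\kappa<\infty$ such that it is NP-hard to distinguish $\delta$-safe designs from designs with
$\MC(c)\le\delta$, even when $\theta=\beta_1$, $R\le\delta$, the last $k$ columns of $X$ are
orthonormal and $X$ has condition number at most $\kappa$.

\medskip\noindent This theorem is proved in Appendix D.

Here the candidate variables are indicators of single observations, so selection amounts to
deleting outliers. The interval is safe if a certain system of linear equations can be almost
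completely satisfied, and it fails if very few of the equations can be satisfied. The constant
$\kappa$ depends on $\alpha$, $\delta$ and $c$. For BIC some such dependence is to be expected
from Theorem 3, because \eqref{ell1} approximates $h$ within a factor controlled by $\kappa$.

Let $c^*=\inf\{c:\MC(c)\ge1-\alpha\}$ be the widening factor needed for validity.

\stmt{Corollary 1} For each of the five procedures the following hold.

\noindent(a) Unless P $=$ NP, every polynomial-time computable upper bound on $\MC$ is at least
$1-\alpha-\delta$ on some design with $\MC\le\delta$. Likewise, every polynomial-time computable
lower bound is at most $\delta$ on some $\delta$-safe design.

\noindent(b) Unless NP $\subset$ BPP, no randomized polynomial-time algorithm estimates $\MC$ to
within $(1-\alpha)/2-\delta$, with probability at least $2/3$, for every design.

\noindent(c) Unless P $=$ NP, $c^*$ cannot be approximated in polynomial time within any constant
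factor. For $t$-tests it cannot be approximated within some fixed positive power of $k$.

\medskip
In each case a counterexample would distinguish the two classes of Theorem 4 or Theorem 5. For (b)
we apply these theorems with $\delta/2$ in place of $\delta$. For (c) we note that
$c^*\le1+\delta$ for a $\delta$-safe design, whereas $\MC(c)\le\delta$ implies $c^*\ge c$.

The accuracy in (b) is best possible. Letting all candidate coefficients tend to infinity, as in
Kabaila \& Giri (2009), shows that $\MC\le1-\alpha$. So the constant estimate $(1-\alpha)/2$ is
never wrong by more than $(1-\alpha)/2$. In the worst case, no Monte Carlo search of polynomial
length does appreciably better.

\head{5. Illustrations}

Take $\alpha=0.05$. For Mallows' $C_P$ with $k=10$, $m=1000$ and $h=0.05$, Theorem 2 guarantees a
coverage probability above $0.93$ at every parameter value.

Next use BIC, with $C=I$ and every $\rho_j$ equal to $\rho$. By \eqref{ell1}, $h=k|\rho|$. Suppose
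that $k\to\infty$ slowly and $k|\rho|\sqrt{\ln n}\to b$. For $b=0.5$, 1, 2 and 3, the limit of
$\MC$ is $0.92$, $0.83$, $0.48$ and $0.15$ respectively. Theorem 3 also shows that selection
applied to only one of these variables has limiting minimum coverage $0.95$. A bound obtained by
reduction to one variable therefore misses the whole of this loss.

Finally, applying the construction of Appendix C to any large graph, with $T$ equal to the size of
its maximum cut, gives an example that needs no complexity assumption. For $t$-tests there are
designs with $X^TX$ arbitrarily close to the identity and $\sum_j|\rho_j|$ arbitrarily small, for
which $\MC$ is arbitrarily close to zero.

\head{6. Conclusion}

For BIC with $k\le n^\zeta$ and $\zeta<1/2$, the designs on which the naive interval is
asymptotically valid, and those on which its minimum coverage probability tends to zero, are
described exactly by one convex program. For none of the five procedures is there a description
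that can always be checked efficiently, unless P $=$ NP. Sufficient conditions, such as that of
Kabaila \& Giri (2009) for failure and Theorem 2 for safety, remain useful. The gap between
efficiently computed conditions of these two kinds cannot be closed.

The hardness results concern the worst case, and do not preclude efficient methods for particular
families of designs. We have not obtained a formula for $\MC$ when the penalty is fixed, as for
AIC, and we have not treated stepwise procedures.

\head{Appendix A: Proofs of Theorems 1 and 2}

\noindent\underline{Part 1}\ \ We prove Theorem 1(a). For Method 2 it is the definition of
$\tilde K$. For Method 1, optimality and $\ln x\le x-1$ give, for every $K$,
\[
d^2(|K|-|\tilde K|)\le n\ln\frac{RSS_K}{RSS_{\tilde K}}\le
n\,\frac{RSS_K-RSS_{\tilde K}}{RSS_{\tilde K}} .
\]
For Method 3, $RSS_K-\lambda(m+|K|)\ge0$, with equality at $\tilde K$. In both cases (a) follows.

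For (b), let $B=J\setminus\tilde K$ and $A\subset J$. By (a),
\[
\|P_Ar_{\tilde K}\|^2\le\|P_{A\cup B}\,r_{\tilde K}\|^2
=\|r_{\tilde K}\|^2-\|r_{\tilde K\setminus A}\|^2\le\lambda|A| .
\]

For (c), comparison with $K=\emptyset$ gives $RSS\le RSS_{\tilde K}\le\exp(d^2k/n)RSS$ for
Method 1, and $RSS/(m+k)\le S^2_{\tilde K}\le W^2$ for Method 3. These imply the bounds on
$\lambda$, which are trivial for Method 2. Since $\|r_{\tilde K}\|^2\le\lambda k$, we also have
$mW^2/(m+k)\le S^2_{\tilde K}\le W^2+\lambda k/m$. The limits follow because
$mW^2\sim\chi^2_m$.

\lab{Part 2} We prove Theorem 2. For Methods 1--3, Theorem 1 gives $|D_{\tilde K}|\le\bar hW$.
The same holds for Method 4, because $D_K=\rho_K^TC_{KK}^{-1}H_K$, where
$H_j=\hat\beta_j/\{\mathrm{var}(\hat\beta_j)\}^{1/2}$. When $c=1$, the right side of
\eqref{cover} is at least $t(m+k)W\{(1-R^2)m/(m+k)\}^{1/2}$. The result follows from the triangle
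inequality and the fact that $G/W\sim t_m$.

\head{Appendix B: Proof of Theorem 3}

By passing to subsequences, we may suppose that $b_n\to b\in[0,\infty]$. Write
$G=\sqrt{1-R^2}\,Z+u^T\varepsilon$. The vector $g-u$ lies in the span of the first $q$ columns of
$X$. Hence $Z\sim N(0,1)$ is independent of $(P_JY,RSS)$, which determines $\tilde K$,
$D_{\tilde K}$, $S_{\tilde K}$ and, for given $\beta$, $u^T\varepsilon$.

\lab{Part 1} The lower bound is trivial if $b=\infty$. Otherwise $R\le h\to0$, so
$u^T\varepsilon\to0$ in probability. By Theorem 1, uniformly in $\beta$, the right side of
\eqref{cover} with $c=1$ tends to $z$ in probability and $|D_{\tilde K}|\le b+o_P(1)$.
Conditioning on $(P_JY,RSS)$ gives $\MC\ge\Delta(b,z)-o(1)$.

\lab{Part 2} Fix $\sqrt{2\zeta}<\eta'<\eta<1$ and put $x=\eta'^2\ln n$. We use a union bound of
the kind used by Foster \& George (1994). For $x>1$ we have
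$P(\chi_s^2>xs)\le(xe^{1-x})^{s/2}$, and so
\[
P\big(P_J\varepsilon\notin\eta'd\,\mathcal N\big)\le\sum_{s\ge1}\big(k\sqrt{ex}\,
n^{-\eta'^2/2}\big)^s\to0 .
\]
Let $y^*$ attain the maximum that defines $h$, and choose $\beta$ so that
$P_JX\beta=(1-\eta)d\,y^*$. With probability tending to 1,
$P_JY\in(1-\eta+\eta')d\,\mathcal N$ and $\lambda>(1-\eta+\eta')^2d^2$. Then
$\|P_AY\|^2<\lambda|A|$ for every nonempty $A$, so that $\tilde K=J$ by Theorem 1(a).

Now $G-D_J=\sqrt{1-R^2}\,Z-(1-\eta)b_n$ and $v(J)/v=1-R^2$. On the event $\tilde K=J$, the naive
interval therefore covers $\theta$ if and only if
\[
\Big|Z-\frac{(1-\eta)b_n}{\sqrt{1-R^2}}\Big|\le t(m+k)S_{\tilde K} .
\]
The right side tends to $z$ in probability, so $\MC\le\Delta((1-\eta)b,z)+o(1)$. Letting
$\eta\downarrow\sqrt{2\zeta}$ gives the upper bound. If $\ln k/\ln n\to0$, we may take $\zeta$
arbitrarily small.

\head{Appendix C: Proof of Theorem 4}

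In this appendix and the next, limits are taken as the size of the combinatorial instance tends to
infinity, with all constants fixed. Instances can be enlarged by replication, so it suffices to
treat large ones. ``With high probability'' means with probability tending to 1, uniformly in
$\beta$ unless a value of $\beta$ has been specified.

We describe a design through $p$ observation equations and then append rows of zeros to make
$n=p^3$. Any design with the same $n$ and $X^TX$ would do equally well. Both proofs use the
following lemma.

\stmt{Lemma 1} Suppose that $R\to0$, $m\to\infty$, and $S_{\tilde K}\to1$ in probability
uniformly in $\beta$. Put $\delta'=\delta\min(1,z)/3$.

\noindent(a) If $|D_{\tilde K}|\le\delta'$ with high probability, the designs are eventually
$\delta$-safe.

\noindent(b) If, at some $\beta$, $|D_{\tilde K}|\ge B$ with high probability, then
$\MC(c)\le P(|G|\ge B-2cz)+o(1)$. Here $\beta$, $B$ and $c$ may vary with the design.

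\medskip\noindent{\it Proof.} The right side of \eqref{cover}, divided by $c$, tends to $z$ in
probability uniformly in $\beta$. This gives (b). In case (a) it gives
$\MC(c)\ge P(|G|\le cz-2\delta')-o(1)$ for $c=1$ and $c=1+\delta$. The probability on the right
exceeds $1-\alpha-\delta$ in the first case and $1-\alpha$ in the second. \hfill$\square$

\lab{Part 1} (the source problem) There is a constant $\gamma<1$ for which the following is
NP-hard (Papadimitriou \& Yannakakis (1991), Arora et al.\ (1998)). Given a graph and an integer
$T$, distinguish the case that some cut has at least $T$ edges (YES) from the case that every cut
has at most $\gamma T$ edges (NO).

Let the graph have $E$ edges and no isolated vertices. We may assume that $E/2\le T\le E$, since
otherwise the answer is immediate. Put $s=\lceil\sqrt E\,\rceil$ and
$s_i=\lceil\sqrt{\deg(i)}\,\rceil$ for each vertex $i$. Then $\vartheta=T/s^2\in[1/8,1]$.

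Let $\pi=2\Phi(d)-1$. Choose constants $0<\pi_-<\pi<\pi_+$, a rational
$0<\eta\le\min(1/28,\delta/9)$ and a rational $\mu$ such that
\[
\mu_0:=\gamma\pi_+^3+40000\,\eta\ <\ \mu\ <\ \mu_1:=\pi_-^3-40000\,\eta .
\]
Put $\varrho=\min(\mu/\mu_0,\mu_1/\mu)>1$, $L=\lceil\log_2E\rceil$ and
$\varpi=(\eta^3\vartheta\mu)^L<1$.

\lab{Part 2} (the design) Form a network with $3L+1$ layers. Every third layer consists of a
single node, and these nodes are $o_0,\dots,o_L$. Between $o_{l-1}$ and $o_l$ there is first a
layer with a node for each vertex $i$, and then a layer with a node for each orientation $(i,j)$
of each edge. The links and their weights are
\[
o_{l-1}\to i:\ \frac{s_i}{s},\qquad i\to(i,j):\ \frac1{s_i},\qquad
j\to(i,j):\ -\frac1{s_j},\qquad (i,j)\to o_l:\ \frac1s .
\]
This encoding of a cut by a bilinear form follows Alon \& Naor (2006).

Let $N$ be the number of nodes, and let $A$ be the $N\times N$ matrix whose $(\nu',\nu)$ entry is
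the weight of the link $\nu\to\nu'$. The three kinds of map between successive layers have norms
at most $\sqrt8$, 2 and $\sqrt2$, so $\|A\|\le3$. The matrix
$\Gamma=\eta A+\eta A^T+\eta^2AA^T$ has norm at most $7\eta\le1/4$. It joins only nodes in the
same layer or in adjacent layers.

Put $r=\lceil N^3/\varpi\rceil$ and $\omega=1/(r\varpi)\le N^{-3}$. Assign a block of $r^2$
candidate coefficients to $o_L$, and a block of $N^2$ candidate coefficients to every other node.
Write $b\in\mathbb R^k$ for the vector of all of these. Since $L=O(\log E)$, $k$ is bounded by a
fixed power of $E$. Let $U$ be the $k\times N$ matrix whose columns are the indicators of the
blocks, scaled to have unit length, and let $U_0$ be its column for $o_0$. Put
\[
F=I+\eta UAU^T,\qquad \Sigma=FF^T=I+U\Gamma U^T .
\]
The design has parameter $(\theta,b)$ and observation equations
\[
Y_0=\theta-\omega U_0^T\Sigma^{-1}b+\varepsilon_0,\qquad Y_1=F^{-1}b+\varepsilon_1 .
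\]
It is rational and can be computed in polynomial time. The nonzero rows of $X$ form a matrix that
is eventually within $4\eta$ of $I_p$, so $\|X^TX-I_p\|\le9\eta\le\delta$.

We have $\hat b=b+F\varepsilon_1$, with covariance matrix $\Sigma$, and
$\hat\Theta=Y_0+\omega U_0^T\Sigma^{-1}\hat b$. Thus $\mathrm{cov}(\hat b,\hat\Theta)=\omega U_0$.
It follows that $v\to1$, $R\to0$ and $\sum_j|\rho_j|\le2\omega N\to0$.

\lab{Part 3} (a product formula) Fix $K$. Let $f_\nu$ be the fraction of block $\nu$ that lies in
$K$, and put $M=-\Gamma\,\mathrm{diag}(f)$. Let $U_K$ consist of the rows of $U$ indexed by $K$.
Since $U_K^TU_K=\mathrm{diag}(f)$, we have $\Sigma_{KK}U_K=U_K(I-M)$. Therefore
\begin{equation}\label{C1}\tag{C.1}
\sqrt v\,D_K=\omega\,(U_0)_K^T\Sigma_{KK}^{-1}\hat b_K=\omega\,y^TU_K^T\hat b_K,
\qquad y=(I-M)^{-1}e_0 ,
\end{equation}
where $e_0$ is the coordinate vector of $o_0$. As $\|M\|\le1/4$, we have $\|y\|\le2$ and
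$y_{o_0}\ge1/2$.

Let $V$ be the set of nodes in the layers after $o_{l-1}$. The only node outside $V$ that is joined
to $V$ is $o_{l-1}$. So $y=e_0+My$ implies that $y_V=M_{VV}y_V+M_{V,o_{l-1}}y_{o_{l-1}}$. Hence
\[
y_{o_l}=\phi_l\,y_{o_{l-1}},\qquad \phi_l=\sum_{i\ge0}\big(M_{VV}^{\,i}M_{V,o_{l-1}}\big)_{o_l}.
\]
The terms with $i=0$ and $i=1$ vanish, because $o_l$ is three layers beyond $o_{l-1}$. The term
with $i=2$ involves only forward links, and equals $-\eta^3\chi_l$, where
\[
\chi_l=\frac{f_{o_{l-1}}}{s^2}\sum_{(i,j)}f_{(i,j)}(f_i-f_j)
\]
and the sum uses the nodes between $o_{l-1}$ and $o_l$. The remaining terms total at most
$\frac43(7\eta)^4$ in absolute value. Since $\vartheta\ge1/8$,
\begin{equation}\label{C2}\tag{C.2}
|\phi_l+\eta^3\chi_l|\le40000\,\eta^4\vartheta .
\end{equation}

\lab{Part 4} (the outcomes of the tests) Every entry of $U$ is at most $1/N$, and
$\|U^T\varepsilon_1\|^2\sim\chi^2_N$. It follows that
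$\max_j|\hat b_j-b_j-\varepsilon_{1j}|=O_P(N^{-1/2})$ and $\max_j|\Sigma_{jj}-1|\le N^{-2}$. Also
$t_0W\to d$ in probability. So, for each fixed $\iota>0$, with high probability and for all $j$,
\begin{equation}\label{C3}\tag{C.3}
|b_j+\varepsilon_{1j}|\le d-\iota\ \Longrightarrow\ j\in\tilde K\ \Longrightarrow\
|b_j+\varepsilon_{1j}|\le d+\iota .
\end{equation}
Similarly, with high probability $|\hat b_j|\le2d$ for all $j\in\tilde K$. In that event
$\|r_{\tilde K}\|^2=\hat b_{\tilde K}^T\Sigma_{\tilde K\tilde K}^{-1}\hat b_{\tilde K}\le8d^2k=o(m)$.
Thus $S_{\tilde K}\to1$ in probability and Lemma 1 applies.

From now on take $K=\tilde K$. The blocks other than the last contain at most $N^3$ coefficients,
so they contribute at most $4d\,\omega N^{3/2}\to0$ to \eqref{C1}. Hence, with high probability,
\begin{equation}\label{C4}\tag{C.4}
\sqrt v\,D_{\tilde K}=\bar b\;y_{o_0}\,\varpi^{-1}\prod_{l=1}^L\phi_l+o(1),
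\end{equation}
where $\bar b$ is the average of $\hat b_j1\{j\in\tilde K\}$ over the last block, and
$|\bar b|\le2d$.

\lab{Part 5} (NO instances are safe) The probability of $|b_j+\varepsilon_{1j}|\le d+\iota$ is
largest at $b_j=0$, and these events are independent. Take $\iota$ small, and apply \eqref{C3} and
Hoeffding's inequality to each of the $N$ blocks. With high probability, every $f_\nu$ is at most
$\pi_+$.

A convex function on a cube attains its maximum at a vertex of the cube. So the sum of
$|f_i-f_j|$ over the unordered edges is at most $\pi_+\gamma T$, and therefore
$|\chi_l|\le\pi_+^3\gamma\vartheta$. By \eqref{C2}, $|\phi_l|\le\eta^3\vartheta\mu_0$. Then
\eqref{C4} gives $|D_{\tilde K}|\le4d\varrho^{-L}+o(1)\to0$. By Lemma 1(a), the design is
eventually $\delta$-safe.

\lab{Part 6} (YES instances fail) Take a cut $(V_1,V_2)$ with at least $T$ edges. Put $b_j=0$ in
the blocks of $o_0,\dots,o_{L-1}$, of the vertices in $V_1$, and of the edges oriented from $V_1$
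to $V_2$. Put $b_j=1$ in the last block, and $b_j=k$ in all remaining blocks.

By \eqref{C3} and Hoeffding's inequality, with high probability $f_\nu\ge\pi_-$ in all the blocks
with $b_j=0$. By a union bound, with high probability $f_\nu=0$ in all the blocks with $b_j=k$.
Hence $\chi_l\ge\pi_-^3\vartheta$, and $|\phi_l|\ge\eta^3\vartheta\mu_1$ by \eqref{C2}.

Since $\iota$ is arbitrary, \eqref{C3} and the law of large numbers show that $\bar b$ tends in
probability to $b_*=\int_{-d}^dx\,\Phi'(x-1)\,dx>0$. By \eqref{C4},
$|D_{\tilde K}|\ge b_*\varrho^L/3$ with high probability. Now
$\varrho^L\ge E^{\log_2\varrho}\ge k^{2\zeta}$ for some constant $\zeta>0$. Lemma 1(b), with
$c=k^\zeta$, gives $\MC(k^\zeta)\to0$. This completes the proof.

\head{Appendix D: Proof of Theorem 5}

\noindent\underline{Part 1}\ \ (the source problem) The following lemma is a variant of results of
Feldman et al.\ (2009) and Guruswami \& Raghavendra (2009). We include a proof, along standard
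lines, because we need bounded coefficients and a conclusion about approximate solutions.

\stmt{Lemma 2} For each $\delta_0>0$ there is an integer $M$ for which the following is NP-hard.
Given a system $B\xi=f$ with integer entries and $|f_j|+\sum_i|B_{ji}|\le M$ for all $j$,
distinguish between these two cases.

\noindent YES: some $\xi$ with entries in $\{0,1\}$ satisfies all but a fraction $\delta_0$ of the
equations.

\noindent NO: for every real $\xi$, at most a fraction $\delta_0$ of the equations have
$|(f-B\xi)_j|\le1$.

\medskip\noindent{\it Proof.} Fix an integer $H\ge\max(2,3/\delta_0)$. By Arora et al.\ (1998) and
Raz (1998), there is a constant $Q$ for which the following Label Cover problem is NP-hard. We are
given a bipartite graph and, for each edge $(i,j)$, a map $\pi_{ij}$ from $\{1,\dots,Q\}$ to
itself. A labelling of the vertices satisfies $(i,j)$ if $\pi_{ij}$ sends the label of $i$ to the
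label of $j$. We must decide whether some labelling satisfies every edge, or every labelling
satisfies at most a fraction $H^{-5}$ of the edges.

Introduce an unknown $\xi_{il}$ for each vertex $i$ and label $l$, and put $\nu=1/(4Q^2)$. Generate
a random equation as follows. Choose an edge $(i,j)$ uniformly, and a set $\mathcal T$ that contains
each label independently with probability $1/H$. List the affine forms
\[
\sum_l\xi_{il}-1,\qquad \sum_{l:\,\pi_{ij}(l)=l'}\xi_{il}-\xi_{jl'}\ \ (1\le l'\le Q),\qquad
\xi_{il}\ \text{ and }\ \xi_{jl}\ \ (l\in\mathcal T).
\]
Multiply each form by an independent uniform element of $\{1,\dots,H\}$, add the results, multiply
by $3/\nu$, and equate to zero. The system consists of all possible outcomes, repeated in
proportion to their probabilities. It has a constant number of equations per edge and bounded
coefficients.

Suppose that a labelling satisfies every edge. Its indicator vector satisfies the random equation
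unless $\mathcal T$ contains the label of $i$ or of $j$. This has probability at most $2/H$.

Now suppose that the Label Cover instance is of the second kind, and fix a real $\xi$. If a listed
form has absolute value at least $\nu$, then at most one value of its multiplier makes the residual
at most 1 in absolute value. So such a residual has conditional probability at most $1/H$.

Let $L_i=\{l:|\xi_{il}|\ge\nu\}$. If $L_i$ or $L_j$ has more than $H^2$ elements, then such a form
is listed with probability at least $1-e^{-H}$. Call an edge exceptional if both sets have at most
$H^2$ elements and its first $Q+1$ forms are all less than $\nu$ in absolute value.

For an exceptional edge, $\sum_{l'}\xi_{jl'}>1-(Q+1)\nu\ge1/2$. So $\xi_{jl'}>1/(2Q)$ for some $l'$,
and then $\xi_{il}\ge\nu$ for some $l$ with $\pi_{ij}(l)=l'$. Labelling each vertex $i$ by a random
element of $L_i$, when this set is nonempty, therefore satisfies the edge with probability at least
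$H^{-4}$. Hence at most a fraction $1/H$ of the edges are exceptional. Altogether, the residual is
at most 1 in absolute value with probability at most $2/H+e^{-H}\le\delta_0$. \hfill$\square$

\lab{Part 2} (the design) Fix a rational $\delta_0\le0.1$, to be chosen later, and take a system
from Lemma 2 with $k_0$ equations. Discard unused unknowns, leaving $N\le Mk_0$ of them. Repeat
each equation $k_0^3$ times, so that there are $k=k_0^4$ equations and $N/k\to0$.

Put $s_i=\lceil(\sum_j|B_{ji}|)^{1/2}\rceil$ and $\bar B=B\,\mathrm{diag}(1/s_i)$. Then
$\sum_is_i^2\le4Mk$, and $\|\bar B\|^2\le M$ by the Cauchy--Schwarz inequality. Put
$\tau=24/\sqrt k$ and $\Lambda=48M/\delta_0$. Choose a rational $\omega$ with
\[
\delta_0^{-1/4}\le\omega d\sqrt k\le2\delta_0^{-1/4}.
\]

The coefficients that are always retained are $\theta$, $\phi\in\mathbb R$ and
$\psi\in\mathbb R^N$. The candidate coefficients form the vector $b\in\mathbb R^k$. The observation
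equations are
\begin{align*}
Y_0&=\theta-\omega\phi+\varepsilon_0, & Y_1&=\phi+\varepsilon_1,\\
Y_2&=\psi+\varepsilon_2, & Y_3&=b-\tau\phi f-\Lambda\bar B\psi+\varepsilon_3 .
\end{align*}
The candidate columns are orthonormal. The nonzero rows of $X$ form a matrix $I-\Omega$ with
$\Omega^2=0$ and $\|\Omega\|\le\omega+24M+\Lambda\sqrt M$. Its inverse is $I+\Omega$, so the
condition number is bounded by a constant $\kappa$.

We have $\hat\Theta=Y_0+\omega Y_1$, $v=1+\omega^2$ and
\[
\hat b=Y_3+\tau Y_1f+\Lambda\bar BY_2=b+\tau\varepsilon_1f+\Lambda\bar B\varepsilon_2+\varepsilon_3 .
\]
Thus $R\le\omega\to0$. Since $n=p^3$, Theorem 1(c) gives $\lambda/d^2\to1$ and $S_{\tilde K}\to1$
in probability. So Lemma 1 applies.

Every submodel fits $Y_0$ exactly, and fits $Y_{3j}$ exactly for $j\notin K$. Write $s=Y_1-\phi$
and $w=Y_2-\psi$ for the residuals of $Y_1$ and $Y_2$. Then
\[
\|r_K\|^2=\min_{s,w}\Big\{s^2+\|w\|^2+\sum_{j\in K}(\hat b-\tau sf-\Lambda\bar Bw)_j^2\Big\}.
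\]
Let $(\tilde s,\tilde w)$ be the minimizer for $K=\tilde K$, so that
$D_{\tilde K}=\omega\tilde s/\sqrt{1+\omega^2}$. By Theorem 1(a), $(\tilde s,\tilde w)$ also minimizes
\[
\Psi(s,w)=s^2+\|w\|^2+\sum_{j=1}^k\min\big\{(\hat b-\tau sf-\Lambda\bar Bw)_j^2,\ \lambda\big\}.
\]
This is the familiar link between selecting indicator variables and using a truncated squared loss;
see She \& Owen (2011).

\lab{Part 3} (YES instances are safe) Comparison with $\Psi(0,0)$ gives
$\tilde s^2+\|\tilde w\|^2\le\lambda k$. Let $\xi$ be the vector in the YES case of Lemma 2, and put
$w^*=(\tau/\Lambda)(s_i\xi_i)_{i=1}^N$. Then $\|w^*\|\le\delta_0$ and
$\Lambda\bar Bw^*=\tau B\xi$.

Replace $(\tilde s,\tilde w)$ by $(0,\tilde w+\tilde sw^*)$. This leaves the $j$th term of the sum
in $\Psi$ unchanged whenever $\xi$ satisfies equation $j$. Each of the other terms rises by at most
$\lambda$. By optimality,
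\[
\tilde s^2\le\delta_0\lambda k+2\delta_0|\tilde s|\,\|\tilde w\|+\delta_0^2\tilde s^2
\le3\delta_0\lambda k .
\]
This holds for every $Y$. Hence $|D_{\tilde K}|\le4\delta_0^{1/4}$ with high probability, uniformly
in $\beta$.

\lab{Part 4} (NO instances fail) Put $\ell=d\sqrt k/2$ and take $b=\tau\ell f$. Then
\[
\Psi(\ell+\varepsilon_1,\varepsilon_2)=(\ell+\varepsilon_1)^2+\|\varepsilon_2\|^2
+\sum_j\min(\varepsilon_{3j}^2,\lambda).
\]
Recall that $d\ge1$. We have $\min(x^2,\lambda)\le\max(\lambda,1)\min(x^2,1)$, and
$E\min(\varepsilon_{3j}^2,1)<0.52$. So, with high probability,
\begin{equation}\label{D1}\tag{D.1}
\Psi(\ell+\varepsilon_1,\varepsilon_2)\le0.78\,d^2k .
\end{equation}

Also with high probability, $|\varepsilon_1|\le\ell/6$ and at most $0.05k$ of the
$\varepsilon_{3j}$ exceed 2 in absolute value. On this event consider any $(s,w)$ with
$|s|\le\ell/2$. Put $s'=\ell+\varepsilon_1-s$, so that $\tau s'\ge\tau\ell/3=4d$. For a suitable
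real vector $\xi$,
\[
\hat b-\tau sf-\Lambda\bar Bw=\tau s'(f-B\xi)+\varepsilon_3 .
\]
By the NO property, at least $(0.95-\delta_0)k\ge0.85k$ entries of this vector have absolute value
at least $4d-2\ge2d$. Thus, with high probability,
\[
\Psi(s,w)\ge0.85\,k\min(4d^2,\lambda)\ge0.84\,d^2k\qquad\text{for all $w$ and all }|s|\le\ell/2 .
\]
Together with \eqref{D1}, this forces $|\tilde s|>\ell/2$. Hence
$|D_{\tilde K}|\ge\delta_0^{-1/4}/5$ with high probability.

Finally, choose $\delta_0$ so small that $4\delta_0^{1/4}\le\delta'$ and
$P(|G|\ge\delta_0^{-1/4}/5-2cz)<\delta$. By Lemma 1, large YES instances give $\delta$-safe designs
and large NO instances give designs with $\MC(c)\le\delta$. This completes the proof.

\bigskip
\begin{center}{\large\sl References}\end{center}

\rf ALON, N., \& NAOR, A. (2006). Approximating the cut-norm via Grothendieck's inequality.
{\it SIAM Journal on Computing} {\bf 35}, 787--803.

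\rf ANDREWS, D.W.K., \& GUGGENBERGER, P. (2009). Hybrid and size-corrected subsampling methods.
{\it Econometrica} {\bf 77}, 721--762.

\rf ARORA, S., LUND, C., MOTWANI, R., SUDAN, M., \& SZEGEDY, M. (1998). Proof verification and the
hardness of approximation problems. {\it Journal of the ACM} {\bf 45}, 501--555.

\rf BERK, R., BROWN, L., BUJA, A., ZHANG, K., \& ZHAO, L. (2013). Valid post-selection inference.
{\it Annals of Statistics} {\bf 41}, 802--837.

\rf CHANDRASEKARAN, V., RECHT, B., PARRILO, P.A., \& WILLSKY, A.S. (2012). The convex geometry of
linear inverse problems. {\it Foundations of Computational Mathematics} {\bf 12}, 805--849.

\rf FELDMAN, V., GOPALAN, P., KHOT, S., \& PONNUSWAMI, A.K. (2009). On agnostic learning of
parities, monomials, and halfspaces. {\it SIAM Journal on Computing} {\bf 39}, 606--645.

\rf FOSTER, D.P., \& GEORGE, E.I. (1994). The risk inflation criterion for multiple regression.
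{\it Annals of Statistics} {\bf 22}, 1947--1975.

\rf FOSTER, D., KARLOFF, H., \& THALER, J. (2015). Variable selection is hard. In {\it Proceedings
of the 28th Conference on Learning Theory}, pp. 696--709.

\rf GIRI, K., \& KABAILA, P. (2008). The coverage probability of confidence intervals in $2^r$
factorial experiments after preliminary hypothesis testing. {\it Australian \& New Zealand Journal
of Statistics} {\bf 50}, 69--79.

\rf GURUSWAMI, V., \& RAGHAVENDRA, P. (2009). Hardness of solving sparse overdetermined linear
systems: a 3-query PCP over integers. {\it ACM Transactions on Computation Theory} {\bf 1}, Article 6.

\rf KABAILA, P. (1995). The effect of model selection on confidence regions and prediction regions.
{\it Econometric Theory} {\bf 11}, 537--549.

\rf KABAILA, P. (1998). Valid confidence intervals in regression after variable selection.
{\it Econometric Theory} {\bf 14}, 463--482.

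\rf KABAILA, P. (2005). On the coverage probability of confidence intervals in regression after
variable selection. {\it Australian \& New Zealand Journal of Statistics} {\bf 47}, 549--562.

\rf KABAILA, P., \& FARCHIONE, D. (2012). The minimum coverage probability of confidence intervals
in regression after a preliminary F test. {\it Journal of Statistical Planning and Inference}
{\bf 142}, 956--962.

\rf KABAILA, P., \& GIRI, K. (2009). Upper bounds on the minimum coverage probability of confidence
intervals in regression after model selection. {\it Australian \& New Zealand Journal of Statistics}
{\bf 51}, 271--287. arXiv:0711.0993.

\rf KABAILA, P., \& LEEB, H. (2006). On the large-sample minimal coverage probability of confidence
intervals after model selection. {\it Journal of the American Statistical Association} {\bf 101},
619--629.

\rf LEEB, H., \& P\"OTSCHER, B.M. (2005). Model selection and inference: facts and fiction.
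{\it Econometric Theory} {\bf 21}, 21--59.

\rf LEEB, H., P\"OTSCHER, B.M., \& EWALD, K. (2015). On various confidence intervals
post-model-selection. {\it Statistical Science} {\bf 30}, 216--227.

\rf NATARAJAN, B.K. (1995). Sparse approximate solutions to linear systems. {\it SIAM Journal on
Computing} {\bf 24}, 227--234.

\rf PAPADIMITRIOU, C.H., \& YANNAKAKIS, M. (1991). Optimization, approximation, and complexity
classes. {\it Journal of Computer and System Sciences} {\bf 43}, 425--440.

\rf RAZ, R. (1998). A parallel repetition theorem. {\it SIAM Journal on Computing} {\bf 27}, 763--803.

\rf SHE, Y., \& OWEN, A.B. (2011). Outlier detection using nonconvex penalized regression.
{\it Journal of the American Statistical Association} {\bf 106}, 626--639.

\rf TUN\c{C}EL, L. (1999). Approximating the complexity measure of Vavasis--Ye algorithm is NP-hard.
{\it Mathematical Programming} {\bf 86}, 219--223.

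\end{document}
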